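# SENSITIVITY OF OPTIMAL CONTROL PROBLEMS WITHOUT STRICT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the solutions of a smooth optimization problem on a separable Hilbert space move when the constraints are perturbed. The constraint set is any closed convex set, and only Robinson's qualification condition is used. In every finite dimensional family of problems, at almost every parameter, each qualified solution satisfying the classical second order sufficient condition (with a Legendre form) is differentiable. Under a strong second order condition and compactness hypotheses, the solution is a $W^{1,2}$ function of the parameter. Conversely, every $W^{1,2}$ path is a component of such a solution.

The theory applies, under a Slater condition, to semilinear elliptic equations in dimension $n\le3$ with a nonnegative control and a state constraint at every point. A planar example with smooth data shows that the exponent 2 is optimal there too. With no second order hypothesis, each stationary control and its multiplier are Fréchet differentiable with respect to the target in $L^2$ and the state bound in $H^r$, $r>n$, at almost all data for every translate of a suitable Gaussian measure.

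**AMS Subject Classification:** Primary 49K40, Secondary 49K20, 35J61, 90C31.

**Keywords.** Optimal control, pointwise state constraints, sensitivity analysis, expansion of solutions, Legendre forms, nonunique multipliers, Sobolev regularity.

## 1. Introduction

This paper deals with the sensitivity of optimal control problems in which both the control and the state are constrained at every point. Bonnans and Zidani [7] expanded the optimal control to first order, and the value to second order, for polyhedric control constraints and finitely many state constraints. Their proof rests on a strict qualification condition. They regarded a state constraint on the whole domain as out of reach, because they expected that condition to fail.

It does fail as soon as the multiplier has infinite support. The general theory then gives only Hölder continuity of exponent $1/2$ [6, Chapter 4], and we show that this exponent cannot be improved for their model, even with a linear equation and smooth data. Our aim is to show that a differential theory exists nevertheless. We use no polyhedricity, no strict qualification and no hypothesis on the active sets. Assuming Robinson's condition, we prove the following.

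- In any $C^2$ family with finitely many parameters, the second order sufficient condition of [7], for one multiplier, yields expansions of the solution and of the value outside a null set of parameters (theorem 3.1). The family need not be generic. It may be a single line of state bounds.
- Under a strong second order condition and the compactness hypothesis (H) below, the solution belongs to $W^{1,2}$, so that along a path it is the integral of its derivative (theorem 3.2). No better regularity holds in this class of problems (proposition 3.3).
- Under (H), and with no second order condition, all qualified stationary points and their multipliers are Fréchet differentiable with respect to suitable infinite dimensional perturbations, at almost all data (theorem 3.5). The exceptional data can be residual in an open set (theorem 4.4).

Lipschitz stability and directional differentiability under perturbation of the constraints are usually derived from strict qualification [22], or from hypotheses that include solvability of the linearized problem [5, 6]. Wachsmuth [25] removed strict qualification from the optimality conditions of [7], for $n$-polyhedric sets and finitely many further constraints. The differentiability theory of [10] takes a Lipschitz estimate as its starting point. For elliptic problems, Lipschitz stability is known for state constraints alone [14], and for mixed and control constraints with separated active sets [1]. A sufficient condition for uniqueness of the multiplier is given in [9]. In finite dimensional nonlinear programming, hypotheses like those of theorem 3.2 are known to give continuity [16] and Hölder continuity [13].

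Differentiability almost everywhere is classical for monotone operators [19] and for demand functions [20]. Generic nondegeneracy is known for nonlinear programs [24] and for semialgebraic problems [11]. These results are finite dimensional, apart from the part of [19] on Lipschitz mappings. Alexandrov's theorem on convex functions, our basic tool, has no direct infinite dimensional extension [3, 18], and this is the reason for hypothesis (3.6) below.

Section 2 gives two second order estimates. Section 3 deduces the abstract theorems from them. Section 4 treats the elliptic problem and the counterexample.

**Notations.** We write $F(P)$ and $\mathrm{val}(P)$ for the feasible set and the value of a problem $(P)$. Tangent and normal cones are $T_K$ and $N_K$, and $C$ denotes various constants. We use Alexandrov's theorem and the area formula [12], and the theorems of Kirszbraun and Rademacher for mappings with values in a Hilbert space [2].

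## 2. Second order abstract estimates

We consider the problems

$$(AP_t)\qquad \mathrm{Min}_x\ f(x,t);\quad G(x,t)\in K .$$

Here $X$ is a separable Hilbert space, $K$ is a closed convex subset of a separable Banach space $Y$, and $t$ ranges over an open subset of $\mathbb R^d$. The mappings $f$ and $G$, with values in $\mathbb R$ and $Y$, are of class $C^2$. Pairs are normed by $\|x\|+|t|$, and are called feasible if $G(x,t)\in K$. The Lagrangian and the set of multipliers are

$$\mathcal L(x,\lambda,t):=f(x,t)+\langle\lambda,G(x,t)\rangle,\qquad \Lambda(x,t):=\{\lambda\in N_K(G(x,t));\ D_x\mathcal L(x,\lambda,t)=0\}.$$

A feasible pair is *stationary* if $\Lambda(x,t)\ne\emptyset$. It is *qualified* if Robinson's condition holds:

$$0\in\mathrm{int}\{G(x,t)+D_xG(x,t)X-K\}.\tag{2.1}$$

**Lemma 2.1.** (Robinson [21]; see [6, Sections 2.3 and 3.1].) *Let $(x_0,t_0)$ be qualified. For $(x,t)$ near $(x_0,t_0)$ we have*

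$$\mathrm{dist}(x,F(AP_t))\le C\,\mathrm{dist}(G(x,t),K).$$

*If moreover $(x,t)$ is feasible, then it is qualified, it is stationary whenever $x$ is a local solution, and*

$$\|\lambda\|\le C\|D_xG(x,t)^*\lambda\|\quad\text{for all }\lambda\in N_K(G(x,t)).\tag{2.2}$$

*The same holds if $t$ ranges over a Banach space.*

Our upper estimates come from interpolation between feasible pairs.

**Lemma 2.2.** *Let $(x_0,t_0)$ be qualified. Let $(x_i,t_i)$ be finitely many feasible pairs close enough to it, forming a set of diameter $\rho$. Let $(\hat x,t)=\sum\theta_i(x_i,t_i)$ be a convex combination. Then some $x\in F(AP_t)$ satisfies*

$$\|x-\hat x\|\le C\rho^2,\qquad f(x,t)\le\sum\theta_if(x_i,t_i)+C\rho^2 .$$

*Proof.* Expand $f$ and $G$ at $(\hat x,t)$. The first order terms cancel in the average. Hence $f(\hat x,t)$ and $G(\hat x,t)$ are within $C\rho^2$ of $\sum\theta_if(x_i,t_i)$ and of $\sum\theta_iG(x_i,t_i)$, respectively. The latter point lies in $K$, and lemma 2.1 applies. □

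Recall that a continuous quadratic form $Q$ is a *Legendre form* if it is weakly lower semicontinuous, and if $h_k\rightharpoonup h$ and $Q(h_k)\to Q(h)$ imply $h_k\to h$. Some of our results use the following hypothesis.

**(H)** For all $(x,t)$, the form $D^2_{xx}f(x,t)$ is a Legendre form, and $h\mapsto D^2_{xx}G(x,t)(h,h)$ is sequentially continuous from the weak to the strong topology. The function $f(\cdot,t)$ is weakly sequentially lower semicontinuous, and $F(AP_t)$ is weakly sequentially closed.

Let $(x_0,t_0)$ be stationary and $\lambda\in\Lambda(x_0,t_0)$. Set $Q_\lambda(h):=D^2_{xx}\mathcal L(x_0,\lambda,t_0)(h,h)$. Under (H) this is a Legendre form. The critical cone is

$$C(x_0):=\{h;\ D_xf(x_0,t_0)h=0,\ D_xG(x_0,t_0)h\in T_K(G(x_0,t_0))\}.$$

The *limiting critical cone* $\widetilde C(x_0,\lambda)$ consists of those $h\in\ker D_xf(x_0,t_0)$ for which there are $h_k\rightharpoonup h$, $(x_k,t_k)\to(x_0,t_0)$ and $\lambda_k\in\Lambda(x_k,t_k)$ with

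$$\lambda_k\overset{*}{\rightharpoonup}\lambda,\qquad \mathrm{dist}\big(D_xG(x_0,t_0)h_k,\ T_K(G(x_k,t_k))\big)\to0 .$$

It contains $C(x_0)$. Section 4 gives an explicit subspace that contains it in the case of the control problem.

**Definition 2.3.** *Condition* (SO) *holds at $(x_0,t_0)$ if, for some multiplier $\lambda$, $Q_\lambda$ is a Legendre form that is positive on $C(x_0)\setminus\{0\}$. Condition* (SSO) *holds if the pair is stationary and, for every multiplier $\lambda$, $Q_\lambda$ is positive on $\widetilde C(x_0,\lambda)\setminus\{0\}$.*

Given a stationary pair $(x,t)$ with multiplier $\lambda$ and an integer $j$, set $w:=D_t\mathcal L(x,\lambda,t)$ and consider the property

$$f(x',t')\ge f(x,t)+w\cdot(t'-t)+\tfrac1j\|x'-x\|^2-j|t'-t|^2\tag{2.3}$$

for all feasible $(x',t')$ within distance $1/j$ of $(x,t)$. The next lemma adapts the usual proof of quadratic growth [7, Theorem 2.10].

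**Lemma 2.4.** (i) *If* (SO) *holds at $(x_0,t_0)$, then* (2.3) *holds there for some $\lambda$ and $j$.*

(ii) *If* (H) *holds and $(x_0,t_0)$ is qualified and satisfies* (SSO)*, then* (2.3) *holds with a single $j$ for all stationary pairs near $(x_0,t_0)$ and all their multipliers.*

*Proof.* Otherwise there are stationary pairs $(x_k,t_k)\to(x_0,t_0)$ with multipliers $\lambda_k$, and feasible pairs

$$(x_k',t_k')=(x_k,t_k)+\rho_k(h_k,\eta_k),\qquad \|h_k\|+|\eta_k|=1,\quad 0<\rho_k\le1/k,$$

that violate (2.3) for $j=k$. In case (i) we take $(x_k,t_k,\lambda_k)=(x_0,t_0,\lambda)$, with $\lambda$ given by (SO). In case (ii), by (2.2), we may assume that $\lambda_k\overset{*}{\rightharpoonup}\lambda\in\Lambda(x_0,t_0)$. We may also assume that $h_k\rightharpoonup h$.

The number $m_k:=-\langle\lambda_k,G(x'_k,t'_k)-G(x_k,t_k)\rangle$ is nonnegative. Expanding the Lagrangian, we obtain

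$$\rho_k^{-2}m_k+\tfrac12D^2_{(x,t)^2}\mathcal L(x_0,\lambda_k,t_0)\big((h_k,\eta_k),(h_k,\eta_k)\big)+k|\eta_k|^2\le o(1).$$

The middle term is bounded. Hence $\eta_k\to0$, $\|h_k\|\to1$, $m_k=O(\rho_k^2)$ and $\limsup Q_\lambda(h_k)\le0$. In case (ii) the last relation uses (H) to replace $\lambda_k$ by $\lambda$.

Now $D_xf(x_k,t_k)h_k=m_k/\rho_k+o(1)\to0$. Also $D_xG(x_0,t_0)h_k$ differs by $o(1)$ from

$$\rho_k^{-1}\big(G(x_k',t_k')-G(x_k,t_k)\big)\in T_K(G(x_k,t_k)).$$

Thus $h\in C(x_0)$ in case (i), and $h\in\widetilde C(x_0,\lambda)$ in case (ii). As $Q_\lambda(h)\le0$, we get $h=0$ and $Q_\lambda(h_k)\to0$. The Legendre property gives $h_k\to0$, a contradiction. □

## 3. Abstract sensitivity analysis

### 3.1. Expansions at almost every parameter

Given $x_0$, let $(AP_t^\varepsilon)$ denote $(AP_t)$ with the additional constraint $\|x-x_0\|\le\varepsilon$.

**Theorem 3.1.** *There is a Lebesgue null set $\mathcal N\subset\mathbb R^d$ with the following property. Let $t_0\notin\mathcal N$, and let $(x_0,t_0)$ be any qualified pair satisfying* (SO)*. Then there are $w\in\mathbb R^d$, a symmetric matrix $W$ and a linear mapping $S:\mathbb R^d\to X$ such that, for small $\varepsilon>0$:*

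(a) $\mathrm{val}(AP^\varepsilon_{t_0+\eta})=f(x_0,t_0)+w\cdot\eta+\frac12W\eta\cdot\eta+o(|\eta|^2)$.

(b) *Any $o(|\eta|^2)$-solutions $x_\eta$ of $(AP^\varepsilon_{t_0+\eta})$ satisfy $x_\eta=x_0+S\eta+o(|\eta|)$ in the norm of $X$.*

*Proof.* *Step a: a convex function.* By lemma 2.4(i) and separability, the pairs satisfying (SO) form a countable union of sets $\Sigma$ of the following kind. There is a $j$ such that $\mathrm{diam}\,\Sigma\le1/j$, and each pair in $\Sigma$ satisfies (2.3) with some $w$ of norm at most $j$. It suffices to find a null set for one such $\Sigma$.

Writing (2.3) in both directions, we see that two pairs of $\Sigma$ with the same parameter coincide. So $\Sigma$ is the graph of a bounded mapping $x(\cdot)$ on a bounded set $E$. For $s\in E$ choose a vector $w(s)$ as above, and set

$$v(s):=f(x(s),s),\qquad m(s):=w(s)+2js,$$

$$V(t):=\sup_{s\in E}\{v(s)+j|s|^2+m(s)\cdot(t-s)\}.$$

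By (2.3), $V=v+j|\cdot|^2$ on $E$. Since $m$ is bounded, $V$ is a finite convex function on $\mathbb R^d$. Moreover $m(s)\in\partial V(s)$, and (2.3) reads

$$\tfrac1j\|x(t)-x(s)\|^2\le V(t)-V(s)-m(s)\cdot(t-s),\qquad s,t\in E.\tag{3.1}$$

*Step b: the null set.* By Alexandrov's theorem, $V$ has a second order expansion at almost every point $t_0$. If such a point lies in $E$, then for some symmetric $W$ and for $t=t_0+\eta\in E$,

$$v(t)=q(\eta)+o(|\eta|^2),\qquad w(t)=w(t_0)+O(|\eta|),\tag{3.2}$$

where $q(\eta):=v(t_0)+w(t_0)\cdot\eta+\frac12W\eta\cdot\eta$. The second relation follows from the subgradient inequality at $t$, applied to increments of length $|\eta|$. By (3.1) and the boundedness of $x(\cdot)$, the point $t_0$ belongs to one of the sets

$$E_l:=\{s\in E;\ \|x(t)-x(s)\|\le l|t-s|\ \text{ for all }t\in E\},\qquad l\in\mathbb N.$$

The restriction of $x(\cdot)$ to $E_l$ has a Lipschitz extension to $\mathbb R^d$, which is differentiable almost everywhere. So is $\mathrm{dist}(\cdot,E_l)$, and at a point of $E_l$ its derivative can only be zero. Thus each $t_0\in E$ outside a null set satisfies (3.2) and, for some $l$ and some linear $S$,

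$$\mathrm{dist}(t_0+\eta,E_l)=o(|\eta|),\qquad x(t)=x(t_0)+S(t-t_0)+o(|t-t_0|)\ \text{ for }t\in E_l.\tag{3.3}$$

Fix such a $t_0$, and assume that $(x_0,t_0):=(x(t_0),t_0)$ is qualified.

*Step c: upper estimate.* Let $t=t_0+\eta$ be arbitrary, with $\rho:=|\eta|$ small. By (3.3) there is $\delta=o(\rho)$ such that every point of $B(t_0,2\rho)$ is at distance less than $\delta$ from $E_l$.

We claim that $t$ lies in the convex hull of $E_l\cap B(t,3\delta)$. If not, some unit vector $\nu$ satisfies $\nu\cdot(s-t)\le0$ on that set. This is false for a point of $E_l$ at distance less than $\delta$ from $t+2\delta\nu$.

Write accordingly $t=\sum\theta_it_i$. The pairs $(x(t_i),t_i)$ form a set of diameter at most $6(1+l)\delta=o(\rho)$. Lemma 2.2 and (3.2) give

$$\mathrm{val}(AP_t^\varepsilon)\le\sum\theta_iq(t_i-t_0)+o(\rho^2)=q(\eta)+o(\rho^2).$$

*Step d: lower estimate.* Let $\varepsilon\le1/(2j)$ and $x\in F(AP_t^\varepsilon)$. Apply (2.3) at $(x(t_1),t_1)$, where $t_1$ is one of the points of step c. As $|t-t_1|=o(\rho)$, (3.2) yields

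$$f(x,t)\ge q(\eta)+\tfrac1j\|x-x(t_1)\|^2+o(\rho^2),$$

with a remainder independent of $x$. This proves (a). It also shows that $x_\eta=x(t_1)+o(\rho)$, and (b) follows from (3.3). □

### 3.2. Sobolev regularity of the solution

**Theorem 3.2.** *Assume* (H)*, and let $(x_0,t_0)$ be qualified and satisfy* (SSO)*. Then there are a neighborhood $U$ of $x_0$ and an open cube $I$ centered at $t_0$ such that, for $t\in I$, problem $(AP_t)$ has exactly one stationary point $x(t)$ in $U$. This point is a local solution, and*

$$x(\cdot)\in W^{1,2}(I;X)\cap C^{0,1/2}(I;X).$$

*The expansions of theorem 3.1 hold at $(x(t),t)$ for almost every $t\in I$.*

*Proof.* Choose $U=\bar B(x_0,\varepsilon)$ and $I$ so small that lemmas 2.1 and 2.4(ii) apply on $U\times I$, and that this set has diameter at most $1/j$.

By (H) and lemma 2.1, for $t$ near $t_0$ the problem $(AP_t^\varepsilon)$ has a solution $x(t)$, of cost at most $f(x_0,t_0)+C|t-t_0|$. By (2.3), $x(t)\to x_0$ as $t\to t_0$. After reducing $I$, the point $x(t)$ is interior to $U$. It is then a local solution, hence stationary.

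The vectors $w$ are bounded by (2.2). The proof of theorem 3.1 therefore applies to the set $\Sigma$ of all stationary pairs in $U\times I$, with $E=I$. It gives uniqueness and the last assertion. Adding (3.1) to its symmetric version, we get

$$\tfrac2j\|x(t)-x(s)\|^2\le(m(t)-m(s))\cdot(t-s).\tag{3.4}$$

Since $m$ is bounded, $x(\cdot)$ is Hölder continuous of exponent $1/2$. The function $m$ is measurable, being equal to $\nabla V$ almost everywhere. Let $\nu$ be a coordinate vector, $\tau>0$, and $I_\tau:=I\cap(I-\tau\nu)$. Then

$$\int_{I_\tau}\|x(t+\tau\nu)-x(t)\|^2dt\le\frac{j\tau}2\int_{I_\tau}(m(t+\tau\nu)-m(t))\cdot\nu\,dt\le C\tau^2,$$

because the second integral reduces to integrals over two slabs of width $\tau$. The difference quotients are thus bounded in $L^2$, which proves that $x(\cdot)\in W^{1,2}$. □

This result has a converse.

**Proposition 3.3.** *Let $X_0$ be a separable Hilbert space and $\xi\in W^{1,2}(0,1;X_0)$. There is a family $(AP_t)$ on $X_0\times\mathbb R$, with a fixed convex quadratic cost and with $G$ affine in $(x,t)$, such that for each $t\in[0,1]$ the solution is unique, satisfies the hypotheses of theorem 3.2, and has first component $\xi(t)$.*

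*Proof.* Let $M$ be the uncentered Hardy–Littlewood maximal function of $\|\dot\xi\|$. It belongs to $L^2(0,1)$, so there is $V\in C^1[0,1]$ with $V'$ absolutely continuous and $V''=M^2$. Between $s$ and $t$ we have $M\ge\|\xi(t)-\xi(s)\|/|t-s|$. Hence

$$V(t)-V(s)-V'(s)(t-s)\ge\tfrac12\|\xi(t)-\xi(s)\|^2.\tag{3.5}$$

Minimize $\frac12\|z\|^2+\theta$ over $(z,\theta)\in X_0\times\mathbb R$, subject to

$$V(s)+V'(s)(t-s)-\langle\xi(s),z\rangle+\tfrac12\|\xi(s)\|^2-\theta\le0\quad\text{for all }s\in[0,1].$$

Here $Y=C[0,1]$. For given $z$, the least feasible cost is

$$\max_s\{V(s)+V'(s)(t-s)+\tfrac12\|z-\xi(s)\|^2\}.$$

It is at least $V(t)+\frac12\|z-\xi(t)\|^2$, and by (3.5) it equals $V(t)$ for $z=\xi(t)$. This identifies the solution.

Increasing $\theta$ shows that (2.1) holds, and (H) is clear. The Hessian $(h_z,h_\theta)\mapsto\|h_z\|^2$ is positive at nonzero elements of the kernel of the derivative of the cost. Thus (SSO) holds. □

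Every null subset of $[0,1]$ is contained in the set of points of nondifferentiability of some Lipschitz function. So, for $d=1$, nothing more can be said about the size of $\mathcal N$ in theorem 3.1.

### 3.3. Infinite dimensional perturbations

We now drop all second order conditions, and consider

$$(AP_{a,b})\qquad\mathrm{Min}_x\ f(x)-\langle a,x\rangle;\quad G(x)-b\in K,\qquad (a,b)\in\Pi:=A\times B.$$

Here $A$ is a separable Hilbert space, compactly and densely embedded in $X^*$, with orthonormal basis $(a_i)$. The separable Hilbert space $B$, with orthonormal basis $(e_i)$, is mapped into $Y$ by a bounded linear operator that we omit from the notation. Each $\lambda\in Y^*$ thus defines an element $\lambda|_B$ of $B^*$.

Let $g_i,g_i'$ be independent standard Gaussian variables. We assume that there are numbers $\sigma_i>0$ and $\tau_i\ge1$ such that

$$\sum\sigma_i^2<\infty,\qquad\tau_i\to\infty,\qquad \kappa:=\sup_l\ \mathbb E\Big\|\sum_{i\le l}\frac{\tau_i}{\sigma_i}g_ie_i\Big\|_Y<\infty.\tag{3.6}$$

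Let $\pi$ be the law of $(\sum2^{-i}g_i'a_i,\sum\sigma_ig_ie_i)$. It is a nondegenerate Gaussian measure on $\Pi$. For $\beta=\sum\beta_ie_i$ we use the weaker norms

$$|\beta|_1^2:=\sum\beta_i^2/\tau_i,\qquad|(\alpha,\beta)|_1:=\|\alpha\|_{X^*}+|\beta|_1.$$

We need an estimate that does not depend on the dimension. Its proof combines the contact paraboloids of the Alexandrov–Bakelman–Pucci method [8] with the regularization of Lasry and Lions [17].

**Lemma 3.4.** *Let $V:\mathbb R^l\to\mathbb R$ be convex, with subgradients in a compact convex set $Z$. Let $\varrho$ be a Gaussian density and $M>0$. Let $\mathcal B$ be the set of those $t$ for which $V(t+h)+V(t-h)-2V(t)>M|h|^2$ for some $h$. Then*

$$M\int_{\mathcal B}\varrho\le\int_{\mathbb R^l}\max_{z\in Z}\,(-z\cdot\nabla\varrho).$$

*Proof.* The function $V_1(s):=\max_h\{V(s+h)-\frac M2|h|^2\}$ is convex, with subgradients in $Z$. Set $V_2(t):=\min_s\{V_1(s)+\frac M2|t-s|^2\}$, and let $P(t)$ be the minimizer. Then $V_2$ is convex, $P$ is Lipschitz, and

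$$\nabla V_2(t)=M(t-P(t))\in\partial V_1(P(t))\subset Z.$$

Suppose that $V_1$ is differentiable at $s=P(t)$. A maximizer $h$ in the definition of $V_1(s)$ satisfies $Mh=\nabla V_1(s)=M(t-s)$. Thus $t$ maximizes $V-\frac M2|\cdot-s|^2$, and so $t\notin\mathcal B$.

It follows that $P(\mathcal B)$ is null. By the area formula, $\det DP=0$ almost everywhere on $\mathcal B$. At such points $M$ is an eigenvalue of the nonnegative matrix $D^2V_2$. Therefore

$$M\int_{\mathcal B}\varrho\le\int\varrho\,\Delta V_2=-\int\nabla V_2\cdot\nabla\varrho,$$

and $\nabla V_2\in Z$ gives the result. □

**Theorem 3.5.** *Assume* (H) *for the problems $(AP_{a,b})$, and assume* (3.6)*. Let $\gamma$ be any translate of $\pi$. For $\gamma$-almost every $(a,b)$, every qualified stationary point $\bar x$ of $(AP_{a,b})$ has the following properties.*

(a) *All its multipliers have the same restriction $\bar\lambda|_B$.*

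(b) *There are a neighborhood $U$ of $\bar x$ and a bounded linear mapping $S:\Pi\to X\times B^*$ such that, for small $(\alpha,\beta)$, problem $(AP_{a+\alpha,b+\beta})$ has a stationary point in $U$. Uniformly over all such points $x$ and their multipliers $\lambda$,*

$$(x,\lambda|_B)=(\bar x,\bar\lambda|_B)+S(\alpha,\beta)+o(\|(\alpha,\beta)\|_\Pi).$$

*Proof.* *Step a: local convexification.* Let $x_0$ be qualified and stationary for some data $(a^0,b^0)$. Set $R:=C(\|Df(x_0)-a^0\|+1)$, with $C$ as in (2.2). For an integer $k$ let

$$Tx:=k\sum_{i\le k}\langle a_i,x\rangle a_i,\qquad\tilde f(x):=f(x)+\tfrac12\langle Tx,x\rangle .$$

We claim that, for some $k$, the Hessian of $\tilde f+\langle\lambda,G\rangle$ at $x_0$ is at least $\|h\|^2/k$ whenever $\|\lambda\|\le R$. Otherwise there are unit vectors $h_k$ violating this, and they satisfy $\sum_{i\le k}\langle a_i,h_k\rangle^2=O(1/k)$. Hence $h_k\rightharpoonup0$. By (H) we get $\limsup D^2f(x_0)(h_k,h_k)\le0$, which contradicts the Legendre property. Fix such a $k$.

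Let $(\widetilde{AP}_{a,b})$ be the problem with $\tilde f$ in place of $f$. A point $x$ is stationary for $(AP_{a,b})$ iff it is stationary for $(\widetilde{AP}_{a+Tx,b})$, and the multipliers are the same.

Take a small closed ball $U_0$ centered at $x_0$, and a small product $O$ of open balls centered at $(a^0+Tx_0,b^0)$. By (2.2), for $(a,b)\in O$ the multipliers of $(\widetilde{AP}_{a,b})$ at points of $U_0$ have norm at most $R$. The corresponding Lagrangians are uniformly strongly convex on $U_0$. So there is $c>0$ with the following property. If $x\in U_0$ is stationary for $(\widetilde{AP}_{a,b})$ with multiplier $\lambda$, and if $x'\in U_0$ satisfies $G(x')-b'\in K$, then

$$\tilde f(x')-\langle a,x'\rangle\ge\tilde f(x)-\langle a,x\rangle-\langle\lambda,b'-b\rangle+c\|x'-x\|^2.\tag{3.7}$$

We argue as in theorem 3.2 and reduce $O$. For $\omega=(a,b)\in O$, problem $(\widetilde{AP}_\omega)$ then has a unique stationary point $x(\omega)$ in $U_0$, and this point solves the problem restricted to $U_0$. Let $v(\omega)$ be its cost.

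Using (3.7) in both directions, we see that $x(\cdot)$ is continuous, and that it is Lipschitz with constant $1/(2c)$ in $a$ for the norm of $X^*$. Also $v(a,\cdot)$ is convex, and each multiplier $\lambda$ gives a subgradient $-\lambda|_B$. Let $\Psi(\omega)$ be the set of all pairs $(x(\omega),\lambda|_B)$.

*Step b: a pointwise Lipschitz estimate.* Fix $a$. The supremum of the affine minorants just found extends $v(a,\cdot)$ to a convex function $V$ on $B$. Under $\gamma$, the variable $b$ is a fixed vector plus $\sum\sigma_ig_ie_i$.

Condition on the $g_i$ with $i>l$, and apply lemma 3.4 in the basis $(\sqrt{\tau_i}\,e_i)_{i\le l}$, which is orthonormal for $|\cdot|_1$. In these coordinates,

$$-\partial_i\log\varrho=\sqrt{\tau_i}\,g_i/\sigma_i,\qquad Z=\{(\langle\lambda,\sqrt{\tau_i}\,e_i\rangle)_{i\le l};\ \|\lambda\|\le R\}.$$

Thus, with probability at least $1-R\kappa/M$,

$$V(b+\beta)+V(b-\beta)-2V(b)\le M|\beta|_1^2\tag{3.8}$$

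for all $\beta$ in the span of $e_1,\dots,e_l$. These events decrease with $l$. Let $l$, and then $M$, tend to infinity. For almost every $b$ we obtain an $M$ such that (3.8) holds on all of $B$.

Let $\omega=(a,b)\in O$ be such a point, with multiplier $\lambda$. Let $\omega'=\omega+(\alpha,\beta)$ be close to it, and put $\rho:=|(\alpha,\beta)|_1$. By (3.7) and (3.8),

$$c\|x(a,b+\beta)-x(\omega)\|^2\le v(a,b+\beta)-v(\omega)+\langle\lambda,\beta\rangle\le M|\beta|_1^2.$$

Hence $\|x(\omega')-x(\omega)\|\le C\rho$. Next,

$$|v(\omega')-v(\omega)+\langle\alpha,x(\omega)\rangle+\langle\lambda,\beta\rangle|\le C\rho^2.\tag{3.9}$$

The lower bound in (3.9) comes from (3.7). The upper bound comes from $v(\omega')\le v(a,b+\beta)-\langle\alpha,x(a,b+\beta)\rangle$.

Let $\lambda'$ be a multiplier at $\omega'$. For small $\beta'\in B$, combine the subgradient inequality at $\omega'$ with (3.9) at $\omega'$ and at $\omega'+(0,\beta')$. We get

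$$\langle\lambda-\lambda',\beta'\rangle\le C(\rho^2+\|\beta'\|_B^2),$$

whence $\|(\lambda-\lambda')|_B\|\le2C\rho$.

For an integer $M$, let $O_M$ be the set of those $\omega\in O$ for which

$$\|\psi'-\psi\|\le M|\omega'-\omega|_1\quad\text{whenever }\psi\in\Psi(\omega),\ \psi'\in\Psi(\omega'),\ \|\omega'-\omega\|<1/M.\tag{3.10}$$

On $O_M$ the mapping $\Psi$ is single valued. If $\omega_i\in O_M$ tends to $\omega\in O$, then $\Psi(\omega_i)$ tends to every element of $\Psi(\omega)$, and (3.10) passes to the limit. So $O_M$ is closed in $O$. By the above estimates and Fubini's theorem, the sets $O_M$ cover $\gamma$-almost all of $O$.

*Step c: differentiability of $\Psi$.* This step is an argument of Stepanov type; compare [4]. Cover $O_M$ by countably many subsets $E$ of diameter less than $1/M$. On each of them $\Psi$ is Lipschitz, and it has a Lipschitz extension to $\Pi$.

Let $\Pi_l$ be spanned by the first $l$ vectors of both bases. By the theorems of Rademacher and Fubini, at $\gamma$-almost every $\omega\in E$ this extension and $\mathrm{dist}(\cdot,E)$ are differentiable along every $\Pi_l$. At such a point,

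$$\mathrm{dist}(\omega+\eta,E)=o(\|\eta\|)\quad\text{for }\eta\in\Pi_l .$$

With (3.10), this shows that the derivative $L$ of the extension satisfies $\|L\eta\|\le M|\eta|_1$ on $\bigcup\Pi_l$. Hence $L$ extends to $\Pi$ with the same bound.

Let $\eta\in\Pi$, and let $\eta_l$ be its projection on $\Pi_l$. Since $A\to X^*$ is compact and $\tau_i\to\infty$, we have $|\eta-\eta_l|_1\le\varepsilon_l\|\eta\|$ with $\varepsilon_l\to0$. For fixed $l$, choose $\omega'\in E$ at distance $o(\|\eta\|)$ from $\omega+\eta_l$. Applying (3.10) at $\omega'$, we find

$$\|\psi-\Psi(\omega)-L\eta\|\le2M\varepsilon_l\|\eta\|+o(\|\eta\|)\quad\text{for all }\psi\in\Psi(\omega+\eta).$$

As $l$ is arbitrary, $\Psi$ is Fréchet differentiable outside a Borel $\gamma$-null set $\mathcal N_1\subset O$.

*Step d: return to the original problem.* We use a finite dimensional reduction, as in the Sard–Smale theorem [23]. Let $A_k$ be the span of $a_1,\dots,a_k$. The continuous mapping

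$$\Theta(a,b):=(a-Tx(a,b),\,b)$$

sends each slice of $O$ parallel to $A_k$ into the same affine subspace, and is Lipschitz on it. Let $\mathcal N_2$ be the Borel set where its partial derivatives along $a_1,\dots,a_k$ exist and have zero determinant.

The set $\Theta(\mathcal N_1\cup\mathcal N_2)$ is analytic, hence $\gamma$-measurable. The conditional measures of $\gamma$ on the slices are equivalent to Lebesgue measure. By the area formula and Fubini's theorem, this set is $\gamma$-null.

The conditions $x\in\mathrm{int}\,U_0$ and $(a+Tx,b)\in O$ define an open neighborhood of $(x_0,a^0,b^0)$. Countably many such neighborhoods cover all qualified stationary triples. Discard the corresponding null sets. Any remaining triple has the form $\bar x=x(a',b)$, with $a'=a+T\bar x$ and $(a',b)\notin\mathcal N_1\cup\mathcal N_2$. This proves (a).

The stationary points of $(AP_{a+\alpha,b+\beta})$ near $\bar x$ are the points $x(a'+\alpha+\zeta,b+\beta)$, where $\zeta\in A_k$ is a small zero of

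$$\Phi(\zeta):=\zeta-T\big(x(a'+\alpha+\zeta,b+\beta)-\bar x\big)=J\zeta-J'(\alpha,\beta)+o(\|\zeta\|+\|(\alpha,\beta)\|).$$

Here $J$ and $J'$ are bounded linear mappings, and $J$ is invertible because $(a',b)\notin\mathcal N_2$.

The continuous mapping $\zeta\mapsto\zeta-J^{-1}\Phi(\zeta)$ sends a ball of radius $C\|(\alpha,\beta)\|$ into itself. A zero of $\Phi$ thus exists by Brouwer's theorem. Every small zero satisfies $\zeta=J^{-1}J'(\alpha,\beta)+o(\|(\alpha,\beta)\|)$. Inserting this in the expansion of $\Psi$ gives (b). □

## 4. Application to problems with a state constraint at every point

### 4.1. General results

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded connected open set with Lipschitz boundary $\Gamma$. Let $\phi\in C^2(\bar\Omega\times\mathbb R)$ satisfy $\phi_y'\ge0$. For $u,e\in L^2(\Omega)$, let $y_u$ be the solution of

$$-\Delta y+\phi(x,y)=u+e\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.$$

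Let $D$ be any nonempty closed subset of $\bar\Omega$, for instance $\bar\Omega$ itself. Given $N>0$, $y_d\in L^2(\Omega)$ and $b\in C(D)$, consider

$$(\mathcal P)\qquad\mathrm{Min}\ \frac12\int_\Omega(y_u-y_d)^2+\frac N2\int_\Omega u^2;\qquad u\ge0,\quad y_u\le b\ \text{ on }D.$$

By the comparison principle, $(\mathcal P)$ is feasible iff the state $y_0$ of the zero control satisfies $y_0\le b$ on $D$. We assume the Slater condition

$$y_0<b\quad\text{on }D.\tag{4.1}$$

We take the state as unknown, in the space $X:=\{y\in H_0^1(\Omega);\ \Delta y\in L^2(\Omega)\}$ normed by $\|\Delta y\|_{L^2}$. By the Hölder estimate for the Dirichlet problem, $X$ is compactly embedded in $C(\bar\Omega)$. The mapping $y\mapsto u=-\Delta y+\phi(\cdot,y)-e$ is a $C^2$ diffeomorphism of $X$ onto $L^2(\Omega)$; see [7, Theorem 4.1]. So all statements about $y$ in $X$ transfer to $u$ in $L^2(\Omega)$. Set

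$$Y:=L^2(\Omega)\times C(D),\qquad G(y):=(u,\ y|_D-b),\qquad K:=L^2_+(\Omega)\times C_-(D).$$

Multipliers have the form $\lambda=(-p^+,\mu)$. Here $\mu$ is a nonnegative measure carried by $\{y=b\}$, and $p\in L^2(\Omega)$ satisfies, in the sense of transposition,

$$-\Delta p+\phi_y'(x,y)p=y-y_d+\mu,\qquad p=0\ \text{ on }\Gamma,\qquad Nu=(-p)^+.\tag{4.2}$$

We also call $\mu$ the multiplier, since it determines $p$.

**Lemma 4.1.** *Hypothesis* (H) *holds. Under* (4.1)*, every feasible point is qualified.*

*Proof.* The Hessian of the cost is the sum of $N\|-\Delta z+\phi_y'z\|^2_{L^2}$, which is the square of an equivalent Hilbert norm on $X$, and of a weakly continuous form. We have $D^2G(y)(z,z)=(\phi''_{yy}z^2,0)$, and $G$ is weakly sequentially continuous. Thus (H) follows from the compact embedding.

Let $(u,y)$ be feasible, and let $z\in X$ solve $-\Delta z+\phi_y'z=-u$. If $u=0$, then $y+z=y_0$. Otherwise $z<0$ in $\Omega$ by the strong maximum principle, and $y+z=y_0$ on $\Gamma$. In both cases $y+z<b$ on $D$. This persists if the right-hand side $-u$ and the bound $b$ are slightly perturbed, which gives (2.1). □

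In contrast, the strict semilinearized qualification condition of [7] would force the restriction operator $X\to C(\mathrm{supp}\,\mu)$ to be onto. This operator is compact, so the condition fails whenever $\mathrm{supp}\,\mu$ is infinite.

For $h\in L^2(\Omega)$, let $z_h\in X$ solve $-\Delta z+\phi_y'(x,y)z=h$. The Hessian of the Lagrangian is

$$Q_\mu(h)=\int_\Omega\big(Nh^2+z_h^2-p\,\phi''_{yy}(x,y)z_h^2\big).$$

Set

$$H_\mu:=\{h;\ h=0\text{ on }\{p>0\},\ z_h=0\text{ on }\mathrm{supp}\,\mu\}.$$

The critical directions are those $h\in H_\mu$ with $h\ge0$ on $\{u=0\}$ and $z_h\le0$ on $\{y=b\}$.

**Theorem 4.2.** *Let the data $(y_d,e,b)\in L^2(\Omega)^2\times C(D)$ be $C^2$ functions of $t$ in an open subset of $\mathbb R^d$, and satisfy* (4.1).

(i) *For almost every $t$, the expansions of theorem 3.1 hold at every stationary control for which some $Q_\mu$ is positive on the nonzero critical directions. The control is expanded in $L^2(\Omega)$.*

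(ii) *Let $\bar u$ be stationary at $t_0$, and let $Q_\mu$ be positive on $H_\mu\setminus\{0\}$ for each of its multipliers. For $t$ near $t_0$ there is a unique stationary control $u(t)$ near $\bar u$. It is a local solution, and $t\mapsto u(t)\in L^2(\Omega)$ is of class $W^{1,2}$.*

(iii) *If $\phi$ is affine in $y$, the unique optimal control is of class $W^{1,2}_{loc}$ in $t$ and is differentiable almost everywhere.*

*Proof.* Point (i) follows from theorem 3.1 and lemma 4.1.

For (ii), by theorem 3.2, it suffices to show that a limiting critical direction $z_h$ has $h\in H_\mu$. Consider sequences as in the definition of $\widetilde C$. The measures $\mu_k$ converge weakly* to $\mu$, hence strongly in $X^*$. Therefore $p_k\to p$ in $L^2(\Omega)$. There are tangent directions $(h_k,\zeta_k)$ with $h_k\rightharpoonup h$ and $\zeta_k\to z_h$ uniformly on $D$. They satisfy $p_k^+h_k\ge0$ and $\zeta_k\mu_k\le0$. In the limit, $p^+h\ge0$ and $z_h\mu\le0$. The derivative of the cost in the direction $z_h$ is $\int p^+h-\int z_h\,d\mu$, and it vanishes. Hence $h\in H_\mu$.

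In case (iii) the problem is strictly convex and $Q_\mu(h)\ge N\|h\|^2$, so that (i) and (ii) apply. □

Identify $\bar\Omega$ with a subset of a large flat torus $\mathbb T$. For $r>n$, elements of $H^r(\mathbb T)$ define state bounds by restriction to $D$.

**Theorem 4.3.** *Fix $e$, and let $r>n$. There is a nondegenerate Gaussian measure on $L^2(\Omega)\times H^r(\mathbb T)$ such that, for each of its translates, almost every $(y_d,b)$ satisfying* (4.1) *has the following property. Every stationary control $u$ has a unique multiplier $\mu$, and*

$$(y_d,b)\in L^2(\Omega)\times H^r(\mathbb T)\ \longmapsto\ (u,\mu)\in L^2(\Omega)\times H^{-r}(\mathbb T)$$

*is Fréchet differentiable there, in the sense of theorem* 3.5(b).

*Proof.* Up to a constant, $y_d$ enters the cost through the term $-\int y_dy$. Take $A=L^2(\Omega)$ and $B=H^r(\mathbb T)$, the latter being mapped into $Y$ by $b\mapsto(0,b|_D)$. It remains to check (3.6).

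Let $(\varphi_i)$ be the real trigonometric orthonormal basis of $L^2(\mathbb T)$, with $(1-\Delta)\varphi_i=\ell_i^2\varphi_i$. The $\varphi_i$ are uniformly bounded, and $\sum\ell_i^{-s}<\infty$ for $s>n$. With $\varepsilon:=(r-n)/4$, set

$$e_i:=\ell_i^{-r}\varphi_i,\qquad\sigma_i:=\ell_i^{-n/2-\varepsilon},\qquad\tau_i:=\ell_i^{\varepsilon}.$$

The image of the sum in (3.6) under $(1-\Delta)^{\varepsilon/2}$ is $\sum_{i\le l}\ell_i^{-n/2-\varepsilon}g_i\varphi_i$. Its pointwise variance is bounded uniformly in $l$. So is its expected $L^q$ norm, for each finite $q$. For $q$ large, Sobolev's embedding gives $\kappa<\infty$.

Theorem 3.5 now applies. Restrictions of elements of $B$ are dense in $C(D)$, so $\lambda|_B$ determines $\mu$. □

### 4.2. A linear problem showing sharpness

Let $\phi=0$ and $e=0$, so that (4.1) means $b>0$. Write $\mathcal G$ for the Dirichlet Green operator and $s:=b-y$. Testing (4.2) with $y$ gives

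$$\int b\,d\mu=-N\|u\|^2-\int(y-y_d)y\le\tfrac14\|y_d\|^2.\tag{4.3}$$

For two sets of data, denote differences by $\delta$. The last relation in (4.2) gives $\int(N\delta u+\delta p)\delta u\le0$. Testing the equation for $\delta p$ with $\delta y=\delta b-\delta s$, we obtain

$$N\|\delta u\|^2+\int s_1\,d\mu_2+\int s_2\,d\mu_1\le\tfrac14\|\delta y_d\|^2-\int\delta b\ d(\delta\mu).\tag{4.4}$$

For a fixed target and $b(t)=(1-t)b_0+tb_1$, we may divide (4.4) by the increment of $t$ and sum over a partition of $[0,1]$. This gives an explicit form of theorem 4.2(iii):

$$N\int_0^1\|\dot u(t)\|^2dt\le\frac{\|y_d\|^2\,\|b_1-b_0\|_\infty}{2\min_D\min(b_0,b_1)} .$$

**Theorem 4.4.** *Let $\Omega$ be the unit disc, $D=\bar\Omega$, $\phi=0$, $e=0$ and $N=1$. There are $\bar y_d,\bar b\in C^\infty(\bar\Omega)$, with $\bar b>0$, having the following properties.*

(i) *There is a positive $b\in C^\infty(\mathbb R\times\bar\Omega)$ with $b(0)=\bar b$ such that, in any neighborhood of $t=0$, the optimal control for $(\bar y_d,b(t))$ is not Hölder continuous of any exponent greater than $1/2$. In particular it is not of class $W^{1,q}$ for any $q>2$.*

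(ii) *Let $2<r<3$. In a neighborhood of $(\bar y_d,\bar b)$ in $L^2\times H^r$, the data with several multipliers are dense. The data at which the conclusion of theorem 4.3 holds form a meager subset of this neighborhood.*

*Proof.* *Step a: the data.* Let $\bar\mu$ be the uniform probability measure on the circle $\Sigma:=\{|x|=1/4\}$. Choose a radial function $\bar p$ such that:

- $\bar p=\mathcal G\bar\mu+1$ for $|x|\le1/3$, and $\bar p$ is smooth on $\bar\Omega\setminus\Sigma$;
- $\bar p>0$ for $|x|<1/2$, and $\bar p<0$ for $1/2<|x|<1$;
- $\bar p$ vanishes on $\Gamma$, and vanishes to infinite order at $|x|=1/2$.

Set

$$\bar u:=(-\bar p)^+,\quad\bar y:=\mathcal G\bar u,\quad\bar b:=\bar y+(|x|^2-\tfrac1{16})^2,\quad\bar y_d:=\bar y+\Delta(\bar p-\mathcal G\bar\mu).$$

These functions are smooth, $\bar b>0$, and (4.2) holds. Thus $\bar u$ is optimal.

We identify $\mathbb R^2$ with $\mathbb C$ and denote the polar angle by $\theta$. For a measure $\nu$ supported in $\{|x|<\rho\}$ and $k\ge1$, the expansion of the Green function of the disc gives

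$$\frac1{2\pi}\int_0^{2\pi}\mathcal G\nu(\rho e^{i\theta})e^{ik\theta}d\theta=\frac{\rho^{-k}-\rho^k}{4\pi k}\int x^k\,d\nu.\tag{4.5}$$

For $k=0$ the right-hand side is replaced by $-\nu(\Omega)\log\rho/(2\pi)$.

*Step b: oscillating perturbations.* Let $\beta_k:=\chi(|x|)\cos k\theta$, where $\chi\in C_c^\infty(0,1)$ equals 1 near $1/4$. For large $k$, let $(u_k,y_k,p_k,\mu_k,s_k)$ correspond to the bound $\bar b+4^{-k}\beta_k$. Set $\eta_k:=\|u_k-\bar u\|$. We claim that

$$\eta_k^{1/k}\to1/2.\tag{4.6}$$

By (4.3) the $\mu_k$ are bounded. Since $\int\beta_k\,d\bar\mu=0$, (4.4) gives

$$\eta_k^2+\int s_k\,d\bar\mu\le4^{-k}\Big|\int\beta_k\,d\mu_k\Big|.\tag{4.7}$$

Hence $\eta_k$ and $\|y_k-\bar y\|_\infty$ are $O(2^{-k})$. It follows that $\mathrm{supp}\,\mu_k$ lies within distance $O(2^{-k/2})$ of $\Sigma$.

Let $\mu$ be a weak* limit point of $\mu_k$. It is carried by $\Sigma$. Passing to the limit in $u_k=(-p_k)^+$ on the annulus where $\bar u>0$, we find that $\mathcal G(\mu-\bar\mu)=0$ there. By (4.5), $\mu=\bar\mu$.

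Fix $1/4<R_1<1/2<R_2<R_3<1$. On $\{R_2\le|x|\le R_3\}$, $p_k$ converges uniformly to $\bar p$, and so it is negative for large $k$. The Green kernel is nonnegative and lower semicontinuous, so $\liminf p_k(x_k)\ge\bar p(x)$ whenever $x_k\to x\in\Omega$. Hence $p_k>0$ on $\{|x|\le R_1\}$ for large $k$.

We now estimate both sides of (4.7). The function $u_k-\bar u$ vanishes for $|x|\le R_1$, and $|\mathcal G(\cos k\theta\,\bar\mu)|\le(4R_1)^{-k}$ for $|x|\ge R_1$. On $\Sigma$ we have $s_k=4^{-k}\cos k\theta-(y_k-\bar y)\ge0$. Therefore

$$\int s_k\,d\bar\mu\ge\int s_k\cos k\theta\,d\bar\mu\ge\tfrac124^{-k}-C\eta_k(4R_1)^{-k}.$$

On $\{R_2\le|x|\le R_3\}$ we have $\mathcal G(\mu_k-\bar\mu)=-(u_k-\bar u)-\mathcal G(y_k-\bar y)$. So this function has $L^2$ norm at most $C\eta_k$ on some circle of radius between $R_2$ and $R_3$. By (4.5), $|\int x^kd\mu_k|\le Ck\eta_kR_3^k$. Since $(4|x|)^k\to1$ uniformly on $\mathrm{supp}\,\mu_k$,

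$$\Big|\int\beta_k\,d\mu_k\Big|\le Ck\eta_k(4R_3)^k+o(1).$$

Inserting both estimates in (4.7), we obtain

$$\tfrac12\le C\eta_k\big(R_1^{-k}+k(4R_3)^k\big)+o(1).$$

As $R_1$ and $R_3$ can be taken arbitrarily close to $1/2$, this gives $\liminf\eta_k^{1/k}\ge1/2$. Together with $\eta_k=O(2^{-k})$, it proves (4.6).

*Step c: proof of* (i). Let $\psi\in C_c^\infty(-1,1)$ equal 1 near 0, and set

$$b(t):=\bar b+\sum_{k\ge k_0}e^{-\sqrt k}\,(t-\tfrac1k)\,\psi\big(k^3(t-\tfrac1k)\big)\,\beta_k .$$

The series converges with all its derivatives. For large $k_0$ its terms have disjoint supports in $t$, and $b>0$. Put $t_k:=4^{-k}e^{\sqrt k}$. For large $k$ we have $b(1/k)=\bar b$ and $b(1/k+t_k)=\bar b+4^{-k}\beta_k$. By (4.6), the corresponding controls are at distance $t_k^{1/2+o(1)}$. This proves (i), since $W^{1,q}\subset C^{0,1-1/q}$ on an interval.

*Step d: proof of* (ii). Extend $\bar b$ smoothly to $\mathbb T$. By (4.3) and (4.4), the solution depends continuously on the data. So, in some open neighborhood $\mathcal U$ of $(\bar y_d,\bar b)$, the contact set $\{y=b\}$ is close to $\Sigma$, and near this set

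$$p\ge\mathcal G(y-y_d)\ge1/2 .$$

After reducing $\mathcal U$, the contact set is also nonempty. Otherwise we would obtain in the limit $\bar u=(\mathcal G\bar\mu-\bar p)^+$, which is false.

Take data in $\mathcal U$ with $b$ smooth, and a contact point $x_0$. Near $x_0$ we have $u=0$, so $s$ is smooth there, with $s(x_0)=0$ and $\nabla s(x_0)=0$. Let $\chi_\rho$ be a rescaled cutoff with values in $[0,1]$, equal to 1 on $B_\rho:=B(x_0,\rho)$ and supported in $B_{2\rho}$. The function $\chi_\rho s$ has norm $O(\rho)$ in $H^2$ and $O(1)$ in $H^3$. By interpolation it tends to 0 in $H^r$. Hence the data

$$(y_d+\mathbf 1_{B_\rho},\ b-\chi_\rho s)$$

tend to $(y_d,b)$ as $\rho\to0$.

For these data $u$ is feasible, and its contact set contains $B_\rho\cup\mathrm{supp}\,\mu$. For every $\zeta\in C_c^\infty(B_\rho)$ that is small in $C^2$, the pair

$$(p+\zeta,\ \mu+\mathbf 1_{B_\rho}-\Delta\zeta)$$

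satisfies (4.2) with a nonnegative measure. So the data with several multipliers are dense in $\mathcal U$.

Finally, let $\mathcal U_M$ be the set of data $\omega\in\mathcal U$ with a unique multiplier $\mu$ such that $\|\mu'-\mu\|_{H^{-r}}\le M\|\omega'-\omega\|$ for all multipliers $\mu'$ of all data $\omega'$ with $\|\omega'-\omega\|<1/M$. At each point of the closure of $\mathcal U_M$ in $\mathcal U$, the multiplier is unique. Hence $\mathcal U_M$ is nowhere dense. Every point at which the conclusion of theorem 4.3 holds belongs to some $\mathcal U_M$, $M\in\mathbb N$. □

## 5. Conclusion and possible extensions

Strict qualification and polyhedricity give expansions at a prescribed parameter [7]. Without them, Robinson's condition and the same second order condition still give expansions at almost every parameter of any finite dimensional family. Under (H) and the strong second order condition, $W^{1,2}$ regularity is the exact substitute for Lipschitz stability. These results cover control constraints together with a state constraint on the whole domain, however the active sets overlap. Theorem 4.4(ii) shows that theorem 4.3 cannot in general be deduced from a regularity condition that is stable under perturbation of the data.

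Unlike [7], we do not identify the derivative as the solution of an explicit quadratic subproblem. Such a subproblem would have to account for the curvature of $K$. We also do not know whether the threshold $r>n$ in theorem 4.3 is optimal.

Sections 2 and 3 make no use of ellipticity. It would be natural to apply them to parabolic equations, and to ordinary differential equations with state constraints of high order, without hypotheses on the junction points.

## References

[1] W. Alt, R. Griesse, N. Metla and A. Rösch, *Lipschitz stability for elliptic optimal control problems with mixed control-state constraints*, Optimization 59 (2010), pp. 833–849.

[2] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, American Mathematical Society, Providence, 2000.

[3] V.I. Bogachev and B. Goldys, *Second derivatives of convex functions in the sense of A.D. Aleksandrov on infinite-dimensional spaces with measure*, Math. Notes 79 (2006), pp. 454–467.

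[4] D. Bongiorno, *Stepanoff's theorem in separable Banach spaces*, Comment. Math. Univ. Carolin. 39 (1998), pp. 323–335.

[5] J.F. Bonnans and R. Cominetti, *Perturbed optimization in Banach spaces I: a general theory based on a weak directional constraint qualification*, SIAM J. Control Optim. 34 (1996), pp. 1151–1171.

[6] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[7] J.F. Bonnans and H. Zidani, *Optimal control problems with partially polyhedric constraints*, SIAM J. Control Optim. 37 (1999), pp. 1726–1741.

[8] L.A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*, American Mathematical Society, Providence, 1995.

[9] E. Casas and F. Tröltzsch, *Recent advances in the analysis of pointwise state-constrained elliptic optimal control problems*, ESAIM Control Optim. Calc. Var. 16 (2010), pp. 581–600.

[10] C. Christof and G. Wachsmuth, *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, Appl. Math. Optim. 81 (2020), pp. 23–62.

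[11] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. 26 (2016), pp. 513–534.

[12] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[13] H. Gfrerer, *Hölder continuity of solutions of perturbed optimization problems under Mangasarian–Fromovitz constraint qualification*, in Parametric Optimization and Related Topics, Akademie-Verlag, Berlin, 1987, pp. 113–124.

[14] R. Griesse, *Lipschitz stability of solutions to some state-constrained elliptic optimal control problems*, Z. Anal. Anwend. 25 (2006), pp. 435–455.

[15] B.R. Hunt, T. Sauer and J.A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc. 27 (1992), pp. 217–238. (The use of all translates of one measure in theorems 3.5 and 4.3 follows this notion.)

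[16] M. Kojima, *Strongly stable stationary solutions in nonlinear programs*, in Analysis and Computation of Fixed Points, Academic Press, New York, 1980, pp. 93–138.

[17] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math. 55 (1986), pp. 257–266.

[18] J. Matoušek and E. Matoušková, *A highly non-smooth norm on Hilbert space*, Israel J. Math. 112 (1999), pp. 1–27.

[19] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Functional Analysis 22 (1976), pp. 130–185.

[20] T. Rader, *Nice demand functions*, Econometrica 41 (1973), pp. 913–935.

[21] S.M. Robinson, *Stability theory for systems of inequalities, Part II: differentiable nonlinear systems*, SIAM J. Numer. Anal. 13 (1976), pp. 497–513.

[22] A. Shapiro, *Perturbation analysis of optimization problems in Banach spaces*, Numer. Funct. Anal. Optim. 13 (1992), pp. 97–116.

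[23] S. Smale, *An infinite dimensional version of Sard's theorem*, Amer. J. Math. 87 (1965), pp. 861–866.

[24] J.E. Spingarn and R.T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res. 4 (1979), pp. 425–430.

[25] G. Wachsmuth, *No-gap second-order conditions under $n$-polyhedric constraints and finitely many nonlinear constraints*, arXiv:1902.07750, 2019.
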